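# Structured Analysis Dictionary Learning Can Need Order $c^2\log c$ Atoms to Reach Its Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract**—Structured analysis dictionary learning (SADL) trains a linear classifier for $c$ classes through a dictionary of $r$ atoms, and it has been reported to tolerate small dictionaries. We study how far $r$ can be reduced, in the worst case, without raising the optimal training objective. Although $c$ atoms can represent any such classifier, we construct, for all large $c$, instances whose optimum requires $\Omega(c^2\log c)$ atoms. This order is tight when the problem sizes, the tuning parameters and their reciprocals are polynomial in $c$. We also bound the price of using fewer atoms. For large $c$ and $4c\le r\le ac^2\log c$, with $a$ an absolute constant, the worst-case increase of the objective relative to the regularization cost is $(c^2/r)^{1/3}e^{-\Theta(r/c^2)}$, up to constant factors. Finally, for synthesis dictionary learning in $\mathbb R^d$ with $\ell_1$-penalized codes and weight decay, the largest number of active atoms in a global minimizer, over all data and parameters, is $\Theta(d^2\log d)$. The results concern global minimizers of the training problem, not test accuracy.

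**Index Terms**—Analysis dictionary learning, dictionary size, lower bounds, weight decay, supervised learning.

## I. Introduction

Sparse representations are commonly learned in one of two ways. Synthesis dictionary learning (SDL) writes each signal as a combination of a few atoms. Analysis dictionary learning (ADL) looks for a transform whose output is sparse. In both, the number of atoms is fixed before training, and it governs the memory and time that training takes.

Tang *et al.* [1] proposed Structured Analysis Dictionary Learning (SADL) for classification. It jointly learns an analysis dictionary, a map from sparse codes to a block-diagonal target, and a linear classifier. Their main experiments use one atom per training sample. They also vary the dictionary size from 38 to 1216 on a dataset with 38 classes, and find the accuracy stable. The final classifier is a matrix with $c$ rows, where $c$ is the number of classes, so it always factors through $c$ atoms. One may therefore hope to strengthen their observation to a guarantee that $O(c)$ atoms are as good for training as any larger number.

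Earlier work on related objectives points in both directions. Srebro *et al.* [2] used Frobenius penalties on both factors, for which as many atoms as the rank suffice. Yaghoobi *et al.* [3] reported that $\ell_1$-optimal analysis operators under a tight-frame constraint reduce to a basis padded with zeros. In contrast, Bach *et al.* [4] showed that one atom per sample is optimal for normalized atoms and $\ell_1$-penalized codes, and Dorrell [5] refined this count. Haeffele and Vidal [6] discussed how the homogeneity of the penalty affects the size of a factorization. For networks with weight decay, Jacot *et al.* [7] and Shenouda *et al.* [8] bounded the necessary width in terms of the number of samples or the ranks of the representations, with a quadratic lower bound in [7]. Jung *et al.* [9] proved lower bounds for estimating a dictionary of given size.

These results do not settle the question for SADL. Its objective pairs an unsquared $\ell_1$ penalty on the codes with a squared penalty on the structuring map, so the cost of an atom is concave in its contribution. To our knowledge, no lower bound superlinear in $c$ has been published for this model. Our contributions are as follows.

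- For large $c$, we construct instances that need $\Omega(c^2\log c)$ atoms to reach the optimum. On polynomially bounded instances, which include ours, no global minimizer uses more than $O(c^2\log c)$ atoms.
- For large $c$ and sizes from $4c$ to a small multiple of $c^2\log c$, we determine the worst-case price of a small dictionary relative to the regularization cost. The upper and lower bounds agree up to constants in the prefactor and in the exponent.
- For SDL with weight decay in $\mathbb R^d$, we obtain the order $d^2\log d$ with no restriction on the data or the parameters.

Section II formulates the problem, Section III constructs the instances, and Section IV states the bounds. Section V concludes. The proofs are in the appendices.

## II. Structured Analysis Dictionary Learning

### A. Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_1$ for the entrywise $\ell_1$ norm, and $\|\cdot\|_*$ for the nuclear norm. Logarithms are natural. The letter $C$ denotes a positive absolute constant that may change from line to line.

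### B. SADL Formulation

An *instance* consists of:

- data $X\in\mathbb R^{m\times n}$ and one-hot labels $Y\in\{0,1\}^{c\times n}$;
- a structured target $H\in\{0,1\}^{s\times n}$ whose columns depend only on the class;
- positive parameters $\lambda_1,\lambda_2,\rho_1,\rho_2,\delta_1,\delta_2$.

The variables are $\Theta=(\Omega,U,Q,W)$, with $\Omega\in\mathbb R^{r\times m}$, $U\in\mathbb R^{r\times n}$, $Q\in\mathbb R^{s\times r}$ and $W\in\mathbb R^{c\times s}$. Eliminating the two tolerance variables from [1, Eq. (4)] gives the objective
$$F(\Theta)=R(\Theta)+\frac{\rho_1}{2}\|H-QU\|^2+\frac{\rho_2}{2}\|Y-WQU\|^2+\frac{\delta_2}{2}\|W\|^2,\tag{1}$$
where the *regularization cost* is
$$R(\Theta)=\frac12\|U-\Omega X\|^2+\lambda_1\|U\|_1+\frac{\delta_1}{2}\|Q\|^2+\frac{\lambda_2}{2}\|\Omega\|^2 .$$
The squared norms are Frobenius norms, as in the updates of [1].

Atom $i$ consists of the rows $\omega_i$ of $\Omega$ and $u_i$ of $U$, and the column $q_i$ of $Q$. It is *active* if $u_i\ne0$. At a global minimizer, an inactive atom is entirely zero.

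Since $F$ is coercive, its minimum $F_r$ at size $r$ is attained. It is nonincreasing in $r$, and $F_0=(\rho_1\|H\|^2+\rho_2n)/2$.

An instance is *polynomially bounded* if $n,s\le c^{100}$ and all six parameters lie in $[c^{-100},c^{100}]$. A larger fixed exponent would only change constants.

### C. The Price of a Small Dictionary

Define
$$\Delta(c,r)=\sup\frac{F_r-F(\Theta)}{R(\Theta)} .\tag{2}$$
The supremum runs over all instances with $c$ classes, all sizes $r'\ge r$, and all global minimizers $\Theta$ of size $r'$ with $R(\Theta)>0$. We normalize by $R$ because it is the only part of $F$ that depends on how the product $QU$ is factored.

## III. Construction of Hard Instances

### A. A Weighted Synthesis Problem

Let $c$ be large. Choose a block size $b$, a number of scales $T$ and a weight $\alpha$. Put $\tau_t=4^{-t}$ and $m=Tb$. We always assume
$$m\le c^3,\qquad 1/c\le\alpha\le1,\qquad \tau_T^2\ge 1/c.\tag{3}$$
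Let $G_1,\dots,G_T\in\mathbb R^{c\times b}$ have columns of norm at most 2. They will be chosen as Gaussian matrices. Set $M=[\tau_1G_1,\dots,\tau_TG_T]$. For $D\in\mathbb R^{c\times r}$ and $V=[V_1,\dots,V_T]\in\mathbb R^{r\times m}$, let
$$J(D,V)=\frac12\|D\|^2+\frac12\|M-DV\|^2+\alpha\sum_{t=1}^T\tau_t^2\|V_t\|_1 .\tag{4}$$
Write $J_r$ for the minimum at size $r$. Note that $J_r\le J(0,0)\le b/2$.

The following heuristic motivates (4) and is not used in the proofs. Representing $b$ random unit vectors costs order $b$ if each has its own atom, and order $(bc)^{2/3}$ if they share a basis. Private atoms are thus cheaper until $b$ is of order $c^2$. Moreover, a random vector of length $\tau$ needs coefficients of $\ell_1$ norm roughly $\tau\sqrt c$ in terms of unrelated unit atoms. A later block therefore cannot reuse earlier atoms until its scale is polynomially small, which leaves room for order $\log c$ blocks.

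### B. The Training Set

SADL fits labels, which have only $c$ distinct columns, so $M$ has to be encoded in the data. Let $y_j$ be column $j$ of $M$, and let $w_j=\alpha\tau_t^2$ if it lies in block $t$. Then $\|y_j\|\le1/2$ and $c\le c^3w_j\le c^3$.

Feature $j$ is supported on its own group of samples. For each class $i$, the group contains one sample with feature value $(y_j)_i$, and $c^5$ pairs of samples with opposite values $\pm z_l$. Choose $z\in\mathbb R^{c^6}$ so that
$$2\|z\|^2=1-\|y_j\|^2,\qquad 2\|z\|_1=c^3w_j-\|y_j\|_1 .$$
This is possible because the required ratio $\|z\|_1/\|z\|$ lies in $[1,c^3]$.

The resulting $X\in\mathbb R^{m\times n}$ has $n\le3c^9$ samples, with $n_0=n/c$ in each class. It satisfies
$$XX^T=I,\qquad YX^T=M,\qquad c^{-3}\|VX\|_1=\alpha\sum_t\tau_t^2\|V_t\|_1 .\tag{5}$$
We take $H=Y^TY$, the block-diagonal form displayed in [1]. With $\beta=c^{30}$, the parameters are
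$$\rho_1=\frac1{n_0},\quad \delta_1=\frac{\beta^2}{n_0},\quad \lambda_1=\frac1{\beta c^3},\quad \lambda_2=\frac1{\beta^3},\quad \rho_2=\delta_2=\frac1\beta .\tag{6}$$
This instance is polynomially bounded.

## IV. Bounds on the Dictionary Size

There are absolute constants $a,C,c_0>0$ for which the following statements hold.

**Theorem 1.**

1. *Every nonzero global minimizer of (1), at any size, has at most $1+4c^2\log\Gamma$ active atoms, where*
$$\Gamma=\frac{8F_0^2\,(\rho_1+2\rho_2F_0/\delta_2)}{\delta_1\lambda_1^2}.$$
*On polynomially bounded instances with $c\ge2$, this is $O(c^2\log c)$.*
2. *For every $c\ge c_0$ there is a polynomially bounded instance, with $m\le Cc^2\log c$ features, on which every global minimizer of size at least $m$ has more than $ac^2\log c$ active atoms.*

**Theorem 2.**

1. *For all $c$ and all $r\ge4c$,*
$$\Delta(c,r)\le 9\,(c^2/r)^{1/3}e^{-r/(16c^2)} .$$
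2. *For $c\ge c_0$ and $4c\le r\le ac^2\log c$,*
$$\Delta(c,r)\ge C^{-1}(c^2/r)^{1/3}e^{-Cr/c^2}.$$

A dictionary of $O(c)$ atoms can thus raise the optimum by order $c^{1/3}$ times the regularization cost. A dictionary of $O(c^2)$ atoms can still raise it by a constant fraction of that cost. Below order $c^2$, the restriction also changes the fitted values.

**Proposition 3.** *For $c\ge c_0$ and $4c\le r\le ac^2$ there is an instance with the following property. Let $P$ be the orthogonal projection onto the row space of $X$. The unexplained fraction $\|(H-QU)P\|^2/\|HP\|^2$ is at least $1/30$ at every global minimizer of size $r$. It is at most $C(r/c^2)^{1/3}$ at every global minimizer of size $2r$.*

For the synthesis model, no assumption on the parameters is needed.

**Theorem 4.** *Let $N(d)$ be the supremum of the number of nonzero rows of $V$ in a global minimizer of*
$$\frac12\|X-DV\|^2+\lambda\|V\|_1+\frac\delta2\|D\|^2,\tag{7}$$
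*over all $n$, all $X\in\mathbb R^{d\times n}$, all dictionary sizes and all $\lambda,\delta>0$. For $d\ge c_0$,*
$$ad^2\log d\le N(d)\le Cd^2\log d .$$

The upper bounds for SADL are proved in Appendix A. The lower bounds and Proposition 3 are proved in Appendix B, and Theorem 4 in Appendix C.

## V. Conclusion

The stability under dictionary reduction observed in [1] does not extend to a worst-case guarantee for the SADL objective at size $O(c)$, or even $O(c^2)$. On polynomially bounded instances, order $c^2\log c$ atoms always suffice to reach the optimum and are sometimes necessary.

The hard instances are synthetic. They need many classes, their parameters are chosen by us, and most of their label variance is not linearly predictable. They do not contradict the accuracies reported in [1]. We have not determined whether the dependence on $\Gamma$ can be removed from the $O(c^2\log c)$ bound, or whether a similar separation holds for test accuracy after cross-validation.

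## Appendix A: Proof of the Upper Bounds

Let $\Theta$ be a global minimizer with $N\ge1$ active atoms. Order them so that $\ell_i=\lambda_1\|u_i\|_1$ is nonincreasing. Put $L_j=\sum_{i\ge j}\ell_i$ and $d=2c$.

**Lemma 5.** *The atoms $j,\dots,N$ can be replaced by at most $\min(d,N-j+1)$ atoms of total $\ell_1$ cost at most $d\sqrt{\ell_jL_j}$, without changing $QU$ or increasing any quadratic term of $R$. Consequently,*
$$L_j\le e^{-(j-1)/d^2}L_1 .\tag{8}$$

*Proof.* Project the columns of $Q$ onto the span of the columns of $H$ and $W^T$. This preserves $WQ$ and does not increase $\|H-QU\|$. It strictly decreases $\|Q\|$ unless $Q$ is unchanged. Hence $\operatorname{rank}Q\le d$.

Let $S=\{j,\dots,N\}$, and let the columns of $O$ be an orthonormal basis of the row space of $Q_S$. Replace $(\Omega_S,U_S,Q_S)$ by $(O^T\Omega_S,O^TU_S,Q_SO)$. Since $Q_SOO^T=Q_S$, the product $QU$ is preserved. No quadratic term increases. By Cauchy–Schwarz, the $\ell_1$ cost of the new atoms is at most
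$$\sum_k\sum_{i\in S}|O_{ik}|\ell_i\le d\Big(\sum_{i\in S}\ell_i^2\Big)^{1/2}\le d\sqrt{\ell_jL_j}.$$
Optimality gives $L_j\le d\sqrt{\ell_jL_j}$. Thus $L_{j+1}\le(1-d^{-2})L_j$, which implies (8). ∎

*Proof of Theorem 1, part 1.* Multiply $\omega_N,u_N,q_N$ by $\sqrt x$. The objective becomes an affine function of $x$ plus
$$\ell_N\sqrt x+\tfrac12x^2\big(\rho_1\|q_N\|^2+\rho_2\|Wq_N\|^2\big)\|u_N\|^2 .$$
Its second derivative at $x=1$ must be nonnegative. We have $\|u_N\|\le\ell_N/\lambda_1$, $\|q_N\|^2\le2F_0/\delta_1$ and $\|W\|^2\le2F_0/\delta_2$. Therefore
$$\frac{\ell_N}4\le\Big(\rho_1+\frac{2\rho_2F_0}{\delta_2}\Big)\frac{2F_0}{\delta_1}\frac{\ell_N^2}{\lambda_1^2}.$$
Hence $L_1/L_N\le F_0/\ell_N\le\Gamma$. Now apply (8) with $j=N$. ∎

*Proof of Theorem 2, part 1.* We may assume $N>r$. Apply Lemma 5 with $j=r-d+1>r/2$, which leaves at most $r$ atoms. For $i=\lceil j/2\rceil$ we have $\ell_j\le2L_i/j\le4L_i/r$. Put $\kappa=(d^2/r)^{1/6}$. By (8), the new atoms have $\ell_1$ cost at most
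$$2dL_i/\sqrt r\le3\kappa^3e^{-r/(4d^2)}R(\Theta).$$
If $\kappa\le1$, this proves the claim.

If $\kappa>1$, multiply the new columns of $Q$ by $\kappa$, and divide the new rows of $U$ and $\Omega$ by $\kappa$. The objective then exceeds $F(\Theta)$ by at most $\kappa^2R(\Theta)+3\kappa^2R(\Theta)$. In this case $e^{-r/(4d^2)}\ge e^{-1/4}$, and the claim follows from $4\cdot4^{1/3}e^{1/4}<9$. ∎

## Appendix B: Proof of the Lower Bounds

We show that a good solution of (4) with few atoms would compress a Gaussian matrix. Three standard tools are used: Maurey's sampling argument [10], the likelihood-ratio inequality from minimum description length theory [11], and the sequential decomposition of the ridge objective [12].

Throughout, (3) holds, $c$ is sufficiently large, and $1\le r\le m$. Let $\phi_k$ be column $k$ of $D$, let $v_{k,t}$ be row $k$ of $V_t$, and now put
$$\ell_k=\alpha\sum_t\tau_t^2\|v_{k,t}\|_1 .$$

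**Lemma 6 (Rounding).** *For each vector $p$ of $r$ positive integers there are finite sets $\mathcal V_t(p)\subset\mathbb R^{r\times b}$, independent of $G_1,\dots,G_T$, with the following properties.*

1. *The numbers $h_t(p)=\log|\mathcal V_t(p)|$ satisfy*
$$\sum_t\tau_t^2h_t(p)\le C\sum_k\min\Big\{\frac{p_k\sqrt b}{\alpha},\frac{p_k^2\log c}{\alpha^2\tau_T^2}\Big\}.\tag{9}$$
2. *Row $k$ of each matrix in $\mathcal V_t(p)$ has $\ell_1$ norm at most $2p_k/(\alpha\tau_t^2)$.*
3. *If $\ell_k\le p_k$ for all $k$, there is a random $\hat V$ with $\hat V_t\in\mathcal V_t(p)$, with $\mathbb E\|\hat v_{k,t}\|_1=\|v_{k,t}\|_1$, and with*
$$\mathbb E\|M-D\hat V\|^2\le\|M-DV\|^2+\sum_k\|\phi_k\|^2\ell_k/p_k .\tag{10}$$

*Proof.* For given $k,t$, put $\eta=\alpha\tau_t^2/p_k\le1$ and $\kappa=\lceil\eta^{-2}\rceil\le2\eta^{-2}$. Define $\mathcal V_t(p)$ by letting row $k$ be any sum of $\kappa$ vectors from $\{0,\pm\eta e_1,\dots,\pm\eta e_b\}$. Property 2 is immediate.

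Such a row has at most $\binom{\kappa+2b}{\kappa}\le(2b+1)^\kappa$ possible values. Summing $\tau_t^2\kappa\log(2b+1)$ over $t$ gives the second bound in (9).

For $1\le x\le y$ we have $\log\binom{x+y}{x}\le x\log(e(1+y/x))\le Cx^{3/4}y^{1/4}$. Hence
$$\tau_t^2\log\binom{\kappa+2b}{\kappa}\le\frac{Cp_k\sqrt b}{\alpha}\min\Big(\frac\kappa b,\frac b\kappa\Big)^{1/4}.$$
As $t$ varies, $\kappa$ stays within a factor 2 of a geometric sequence with ratio 256. The last factor therefore has a bounded sum over $t$, which gives the first bound in (9).

For property 3, let $v=v_{k,t}$ and note that $\|v\|_1\le1/\eta\le\kappa\eta$. Let $\hat v$ be the sum of $\kappa$ independent vectors. Each equals $\eta\operatorname{sign}(v_j)e_j$ with probability $|v_j|/(\kappa\eta)$, and is zero with the remaining probability. Then
$$\mathbb E\hat v=v,\qquad \mathbb E\|\hat v\|_1=\|v\|_1,\qquad \mathbb E\|\hat v-v\|^2\le\eta\|v\|_1 .$$
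Do this independently for all $k,t$. The cross terms vanish in expectation, and (10) follows. ∎

**Lemma 7 (Incompressibility).** *Fix a rule that assigns to each $t$ and each $(\hat V_1,\dots,\hat V_t)$ a positive definite $K_t\in\mathbb R^{b\times b}$ and a matrix $O_t\in\mathbb R^{c\times b}$. The matrix $O_t$ may also depend measurably on $G_1,\dots,G_{t-1}$.*

*There exist $G_1,\dots,G_T$, with columns of norm at most 2, such that*
$$\operatorname{tr}\big((G_t-O_t)K_t(G_t-O_t)^T\big)\ge\|G_t\|^2+\log\det K_t-E_t(p)\tag{11}$$
*for all $p\in\{1,\dots,c^3\}^r$, all $t$, and all $\hat V_u\in\mathcal V_u(p)$, $u\le t$. The errors $E_t(p)\ge0$ satisfy*
$$\sum_t\tau_t^2E_t(p)\le\frac Cc\Big(r\log c+\sum_t\tau_t^2h_t(p)\Big).\tag{12}$$

*Proof.* Set
$$E_t(p)=\frac2c\Big(7r\log c+\sum_{u\le t}h_u(p)\Big).$$
Then (12) follows from $\sum_{t\ge u}\tau_t^2\le2\tau_u^2$.

Draw all entries independently from $\mathcal N(0,1/c)$. Fix $p,t,\hat V_1,\dots,\hat V_t$, and condition on the earlier blocks. The quantity
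$$\exp\Big(\frac c2\Big[\|G_t\|^2+\log\det K_t-\operatorname{tr}\big((G_t-O_t)K_t(G_t-O_t)^T\big)\Big]\Big)$$
is a Gaussian density divided by the density of $G_t$, so its mean is one. By Markov's inequality, (11) fails with probability at most $e^{-cE_t(p)/2}$.

A union bound gives total failure probability at most $Tc^{3r}c^{-7r}\le1/c$. Some column has norm above 2 with probability at most $me^{-c/2}$. These two probabilities sum to less than one. ∎

**Lemma 8 (One scale).** *There is an absolute $C_1\ge1$ with the following property. Let $c\le r\le c^2/C_1^2$, $T=1$, $b=2r$ and $\alpha=C_1\sqrt r/c$. For some $G_1$ with columns of norm at most 2, every $(D,V)$ of size $r$ with $J(D,V)\le r$ satisfies*
$$\|M-DV\|^2\ge r/60 .$$
*Moreover, $J_r\ge r/120$ and $J_{2r}\le\alpha^{2/3}r$.*

*Proof.* Use Lemma 7 with $O_1=0$ and $K_1=I+\Pi$, where $\Pi$ is the orthogonal projection onto $\ker\hat V$. This kernel has dimension at least $r$. Thus (11) gives $\|G_1\Pi\|^2\ge r\log2-E_1(p)$.

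Given $(D,V)$, take $p_k=\lfloor100\ell_k\rfloor+1$. Then $\sum_kp_k\le101r\le c^3$. By (9) and (12),
$$E_1(p)\le Cr\Big(\frac{\log c}{c}+\frac1{C_1}\Big)\le\frac r{10}$$
once $C_1$ and $c$ are large. Since $\|D\|^2\le2r$, (10) provides a $\hat V$ with
$$\|M-DV\|^2+\frac r{50}\ge\|M-D\hat V\|^2\ge\|M\Pi\|^2\ge\frac{(\log2-0.1)\,r}{16}.$$
This proves the first claim. As $J_r\le r$, it also gives $J_r\ge r/120$.

At size $2r$, take $V=\alpha^{-1/3}I$ and $D=\alpha^{1/3}M$. Then $J\le\frac38\alpha^{2/3}r$. ∎

With many scales, a constant-factor estimate is not enough, because the last block carries only a polynomially small share of the objective. The next proof compares $J_r$ with the solution that has one atom per column, up to an even smaller error.

**Lemma 9 (Many scales).** *There is an absolute $\varepsilon>0$ with the following property. Let $\alpha=3/100$, $b=\lfloor\varepsilon c^2\rfloor$, $16^T\le c^{1/16}$ and $1\le r\le m-b$. For some $G_1,\dots,G_T$ with columns of norm at most 2,*
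$$J_r\ge J_m+\tau_T^2b/80 .$$

*Proof.* **Step 1: Separating the scales.** For any $\hat V$, let $\Psi_t$ be the minimum over $D$ of
$$\frac12\|D\|^2+\frac12\sum_{u\le t}\|\tau_uG_u-D\hat V_u\|^2,$$
and let $D_t$ be the minimizer. Put $\Sigma_t=I+\sum_{u\le t}\hat V_u\hat V_u^T$. The displayed function equals $\Psi_t+\frac12\operatorname{tr}((D-D_t)\Sigma_t(D-D_t)^T)$. Adding one block and completing the square gives
$$\Psi_t-\Psi_{t-1}=\frac{\tau_t^2}{20}\operatorname{tr}\big((G_t-O_t)K_t(G_t-O_t)^T\big),$$
where
$$K_t=10\,\big(I+\hat V_t^T\Sigma_{t-1}^{-1}\hat V_t\big)^{-1},\qquad O_t=D_{t-1}\hat V_t/\tau_t .$$
This rule is admissible in Lemma 7. Fix the blocks $G_t$ that the lemma provides. Whenever $\hat V_t\in\mathcal V_t(p)$ for all $t$, with $p\in\{1,\dots,c^3\}^r$,
$$\Psi_T\ge\frac1{20}\sum_t\tau_t^2\big(\|G_t\|^2+\log\det K_t-E_t(p)\big).\tag{13}$$
For comparison, the choice $V=3I$, $D=\frac3{10}M$ at size $m$ gives
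$$J_m\le\sum_t\tau_t^2\big(\|G_t\|^2/20+3\alpha b\big).\tag{14}$$

**Step 2: Rounding a minimizer.** Let $(D,V)$ attain $J_r$. Rescaling $\phi_k$ against row $k$ of $V$ shows that $\|\phi_k\|^2=\ell_k$. Also $\sum_k\ell_k\le b$.

Put $\theta=\lceil c^{1/8}\rceil$, and call atom $k$ *long* if $\ell_k>\theta$. Let $\nu\le b/\theta$ be the number of long atoms, and let $\Lambda$ be the sum of their $\ell_k$. Choose
$$p_k=\max(\theta^2,\lceil\ell_k\rceil)\le c^3 .$$
The term $\|\phi_k\|^2\ell_k/p_k$ in (10) is at most $\ell_k$ for long atoms, and at most $\ell_k/\theta$ for the others.

Let $\hat V'$ be $\hat V$ with its long rows set to zero. Omitting the $\ell_1$ cost of these rows saves $\Lambda$, while rounding them costs at most $\Lambda/2$ in expectation. Hence some realization of $\hat V$ satisfies
$$\Psi_T+\alpha\sum_t\tau_t^2\|\hat V_t'\|_1\le J_r-\Lambda/2+b/\theta .\tag{15}$$

In (9), use the first bound when $p_k>\theta^2$. Such an atom is long and has $p_k\le2\ell_k$. Use the second bound for all other atoms. Since $r\le b\log c$ and $\tau_T^{-2}\le c^{1/16}$, (12) gives
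$$\sum_t\tau_t^2E_t(p)\le C\sqrt\varepsilon\,\Lambda+Cb\,c^{-7/16}\log^2c\le\Lambda+b/\theta,\tag{16}$$
for a small absolute $\varepsilon$ and all large $c$. Define
$$\gamma_t=\frac1{20}\log\det K_t+\alpha\big(\|\hat V_t'\|_1-3b\big).$$
Combining (13)–(16) yields
$$J_r-J_m\ge\sum_t\tau_t^2\gamma_t-2b/\theta .\tag{17}$$

**Step 3: A singular value inequality.** For $\sigma\ge0$, let
$$g(\sigma)=\frac1{20}\log\frac{10}{1+\sigma^2}+\alpha(\sigma-3).$$
Then
$$g'(\sigma)=\frac{(3\sigma-1)(\sigma-3)}{100(1+\sigma^2)},\qquad g(3)=0,\qquad g(0)=\frac{\log10}{20}-\frac9{100}>\frac1{40}.$$
The minimum of $g$ is attained at $0$ or at $3$, so $g\ge0$.

Suppose $Z,Z'\in\mathbb R^{r\times k}$ satisfy $\operatorname{rank}(Z-Z')\le\nu$ and $\|Z\|\le c^8$. We claim that
$$\frac1{20}\log\det\big(10(I+Z^TZ)^{-1}\big)+\alpha(\|Z'\|_*-3k)\ge\frac{\max(k-r,0)}{40}-\zeta,\tag{18}$$
where $\zeta=C\nu\log c$.

To see this, let $\sigma_1\ge\dots\ge\sigma_k$ be the singular values of $Z$, padded with zeros. Weyl's inequality $\sigma_{i+\nu}(Z)\le\sigma_i(Z')$ gives $\|Z'\|_*\ge\sum_{i>\nu}\sigma_i$. So each index $i>\nu$ contributes at least $g(\sigma_i)$ to the left side, and each index $i\le\nu$ contributes at least $-C\log c$. Since $\nu\le r$, each index $i>r$ contributes at least $g(0)$. This proves (18).

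**Step 4: Summing over the scales.** Property 2 of Lemma 6 gives $\|\hat V\|\le c^8$. Apply (18) to $Z=\Sigma_{t-1}^{-1/2}\hat V_t$ and $Z'=\Sigma_{t-1}^{-1/2}\hat V_t'$. Since $\|Z'\|_*\le\|\hat V_t'\|_*\le\|\hat V_t'\|_1$, we get $\gamma_t\ge-\zeta$ for every $t$.

Next, the determinants telescope:
$$\prod_t\det\big(I+\hat V_t^T\Sigma_{t-1}^{-1}\hat V_t\big)=\det\Sigma_T=\det(I+\hat V^T\hat V).$$
Applying (18) to $Z=\hat V$ and $Z'=\hat V'$ therefore gives $\sum_t\gamma_t\ge(m-r)/40-\zeta$. Together, these bounds give
$$\sum_t\tau_t^2\gamma_t=\tau_T^2\sum_t\gamma_t+\sum_t(\tau_t^2-\tau_T^2)\gamma_t\ge\frac{\tau_T^2b}{40}-\zeta .$$
Finally, $\zeta+2b/\theta\le Cbc^{-1/8}\log c$, while $\tau_T^2\ge c^{-1/16}$. The lemma follows from (17) for large $c$. ∎

**Lemma 10 (Transfer to SADL).** *Consider the instance of Section III-B, and put $P=X^TX$ and $F_\perp=\frac12\|Y(I-P)\|^2$. For every global minimizer $\Theta$ of size $r\le m$, there is a pair $(D,V)$ of size $r$ with*
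$$\|M-DV\|^2\le\rho_1\|(H-QU)P\|^2,$$
*such that the four numbers*
$$J_r,\qquad J(D,V),\qquad R(\Theta)+\frac{\rho_1}2\|(H-QU)P\|^2,\qquad F_r-F_\perp$$
*differ pairwise by at most 1.*

*Proof.* The matrix $B=Y^T/\sqrt{n_0}$ has orthonormal columns. Substitute $U=\beta\tilde U$, $\Omega=\beta\tilde\Omega$ and $Q=\sqrt{n_0}\,\tilde Q/\beta$. By (6),
$$R=\frac{\beta^2}2\|\tilde U-\tilde\Omega X\|^2+c^{-3}\|\tilde U\|_1+\frac12\|\tilde Q\|^2+\frac{\|\tilde\Omega\|^2}{2\beta},$$
and $\sqrt{\rho_1}\,(H-QU)=BY-\tilde Q\tilde U$. Below, $o(1)$ is uniform as $c\to\infty$.

Let $(D^*,V^*)$ attain $J_r$. Then $\|V^*\|\le c^2J_r\le c^5$. Take $\tilde Q=BD^*$, $\tilde\Omega=V^*$, $\tilde U=V^*X$ and $W=0$. By (5),
$$F_r\le F_\perp+J_r+\frac{\|V^*\|^2+n}{2\beta}=F_\perp+J_r+o(1).$$

Conversely, a minimizer has $F(\Theta)\le F_0\le n$. Hence $\|\tilde Q\|\le\sqrt{2n}$ and $\|\tilde U(I-P)\|\le\sqrt{2n}/\beta$. Because $n\le3c^9$ and $r\le c^3$, it follows that
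$$\|\tilde U(I-P)\|_1=o(1),\qquad \tfrac12\|(BY-\tilde Q\tilde U)(I-P)\|^2\ge F_\perp-o(1).$$
Put $D=B^T\tilde Q$ and $V=\tilde UX^T$. Then $\|D\|\le\|\tilde Q\|$, $VX=\tilde UP$, and
$$\|M-DV\|\le\|BM-\tilde QV\|=\|(BY-\tilde Q\tilde U)P\| .$$
Using (5) again,
$$J_r\le J(D,V)\le R(\Theta)+\frac{\rho_1}2\|(H-QU)P\|^2+o(1)\le F_r-F_\perp+o(1)\le J_r+o(1).\qquad∎$$

*Proof of Theorem 2, part 2.* Choose $a_0>0$ so that $(C_1\sqrt{a_0})^{2/3}\le1/240$.

If $4c\le r\le a_0c^2$, use Lemma 8, and let $\Theta$ be a minimizer of size $2r$. Lemma 10 gives
$$F_r-F(\Theta)\ge\frac r{240}-2\ge\frac r{300},\qquad R(\Theta)\le\alpha^{2/3}r+1\le2\alpha^{2/3}r .$$
The positive gap forces $R(\Theta)>0$. Thus $\Delta(c,r)\ge\alpha^{-2/3}/600$, which is a constant multiple of $(c^2/r)^{1/3}$.

If $a_0c^2<r\le ac^2\log c$, use Lemma 9 with $T=\lceil r/b\rceil+1$. Its condition $16^T\le c^{1/16}$ holds for a small absolute $a\le a_0$ and all large $c$. For a minimizer $\Theta$ of size $m$, Lemma 10 gives
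$$F_r-F_m\ge\tau_T^2b/100,\qquad R(\Theta)\le J_m+1\le b .\tag{19}$$
Hence $\Delta(c,r)\ge16^{-T}/100\ge C^{-1}e^{-Cr/c^2}$. In this range $(c^2/r)^{1/3}\le a_0^{-1/3}$, so the claim follows. ∎

*Proof of Theorem 1, part 2.* Take $r=\lfloor ac^2\log c\rfloor$ in (19), so that $m\le r+2b$. Any minimizer of size at least $m$ has value at most $F_m<F_r$. It therefore has at least $r+1$ active atoms. ∎

*Proof of Proposition 3.* Use the instance from Lemma 8. We have $\rho_1\|HP\|^2=\|M\|^2\le r/2$. Lemma 8 applied to $(D,V)=(0,0)$ gives $\|M\|^2\ge r/60$.

At size $r$, the pair from Lemma 10 has $J(D,V)\le r/4+1\le r$. Hence $\rho_1\|(H-QU)P\|^2\ge r/60$ by Lemma 8. At size $2r$, Lemma 10 bounds the same quantity by $2(J_{2r}+1)\le4\alpha^{2/3}r$. Dividing by $\|M\|^2$ gives both claims. ∎

## Appendix C: Proof of Theorem 4

*Lower bound.* Take $c=d$ and $r=\lfloor ad^2\log d\rfloor$, and let $M$ come from Lemma 9 as above. Replace each column $y$ of block $t$ by $n_t=(\tau_t/\tau_T)^4$ copies of $y/\sqrt{n_t}$. Set $\lambda=\alpha\tau_T^2$ and $\delta=1$.

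For fixed $D$, problem (7) separates over the columns. After rescaling the code by $\sqrt{n_t}$, the copies of $y$ together cost
$$\min_v\ \tfrac12\|y-Dv\|^2+\lambda\sqrt{n_t}\,\|v\|_1,\qquad\text{where }\lambda\sqrt{n_t}=\alpha\tau_t^2 .$$
So (7) and (4) have the same optimal value at every size. Since $J_m<J_r$, a minimizer of size $m$ has more than $r$ active atoms.

*Upper bound.* We refine Lemma 5 by letting earlier atoms absorb the directions in which later atoms are small. The accounting uses online ridge leverage scores, as in [13].

Keep only the $N$ active atoms of a minimizer. Order them so that $\ell_i=\lambda\|v_i\|_1$ is nonincreasing, and put $L_j=\sum_{i\ge j}\ell_i$. Let $Z$ have orthonormal rows spanning the row space of $D$, and denote its columns by $z_i$. Define
$$\eta=\frac1{8d^2N},\qquad A_j=\eta I+\sum_{i\ge j}z_iz_i^T,\qquad \xi_j=z_j^TA_j^{-1}z_j .$$
Since $\det A_{j+1}=(1-\xi_j)\det A_j$,
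$$\sum_j\xi_j\le d\log(1+1/\eta).\tag{20}$$

Fix $j$. Let $S=\{j,\dots,N\}$, and let $S'$ be its complement. Let $x_l$ be orthonormal eigenvectors of $Z_S^TZ_S$ with positive eigenvalues $\pi_l$. There are at most $\min(d,|S|)$ of them, and they span the row space of $D_S$. Replace the atoms in $S$ by the atoms $(D_Sx_l,\ x_l^TV_S)$.

Suppose $\pi_l\le\eta$. Put $y_l=Z_{S'}^TZ_Sx_l/(1-\pi_l)$. From $ZZ^T=I$ we obtain
$$D_{S'}y_l=D_Sx_l,\qquad \|y_l\|^2=\frac{\pi_l}{1-\pi_l}\le2\eta .$$
Delete this new atom and add $y_lx_l^TV_S$ to $V_{S'}$. All these additions together raise the $\ell_1$ cost of $V_{S'}$ by at most $d\sqrt{2\eta N}\,L_j=L_j/2$.

For the remaining new atoms and each $i\in S$,
$$\sum_{l:\,\pi_l>\eta}(x_l)_i^2\le2\sum_l\frac{\pi_l}{\eta+\pi_l}(x_l)_i^2=2z_i^TA_j^{-1}z_i\le2\xi_i .$$
Their $\ell_1$ cost is therefore at most $\sum_{i\ge j}\ell_i\sqrt{2d\xi_i}$.

These operations preserve $DV$, and increase neither $\|D\|$ nor the number of atoms. Optimality gives
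$$\sum_{i\ge j}\ell_i\big(\sqrt{2d\xi_i}-\tfrac12\big)\ge0\qquad(1\le j\le N).$$
Multiply by $1/\ell_j-1/\ell_{j-1}\ge0$, with $1/\ell_0=0$, and sum over $j$. The result is $N/2\le\sum_i\sqrt{2d\xi_i}$. Cauchy–Schwarz and (20) now give
$$N\le8d^2\log(1+8d^2N),$$
and hence $N\le Cd^2\log d$. ∎
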